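# On the Possible Limits of the Blind Equalizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delyon's theorem on the blind equalizer (Sato's algorithm with a finite alphabet, a finite channel and Gaussian noise) asserts convergence to some stationary point. We study how far it can be improved. The stationary set is always finite. For gains decreasing to zero with divergent sum, convergence to one of its points holds if and only if $\gamma_n\log n\to0$, and every local minimum is then the limit with positive probability. These minima can be placed almost at will: for every alphabet, signal-to-noise ratio and number $d\ge2$ of taps, every non-empty finite symmetric set of directions with non-zero end taps is exactly the set of directions of the local minima for some channel. For pulse-amplitude symbols of even order and any fixed channel without spectral null, the number of well-conditioned local minima is $\sigma^{-d}$ up to a factor $d^{O(d)}$, when the noise level $\sigma$ lies between an explicit exponential and a negative power of $d$.

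## 1 Introduction

The blind equalizer of Sato [2] is the stochastic algorithm

$$\theta_n=\pi_A\big(\theta_{n-1}+\gamma_nH(\theta_{n-1},Y_n)\big),\qquad H(\theta,Y)=Y\big(\alpha\,\mathrm{sign}(Y^T\theta)-Y^T\theta\big).\tag{1}$$

Here $\pi_A$ is the projection on the ball $\mathcal Q$ of radius $A$, and $Y_n=(y_n,\dots,y_{n-d+1})$ contains the last $d$ samples of the received signal

$$y_n=\sum_{i=0}^qc_ia_{n-i}+\sigma\xi_n .$$

The $a_n$ are the symbols, $c$ is the channel, $\xi_n$ is a Gaussian noise and $\alpha=Ea_0^2/E|a_0|$. The mean field is $-\nabla V$, where $V(\theta)=\frac12E(|Y^T\theta|-\alpha)^2$.

Delyon [1] singles out (1) as a motivation for his theory of algorithms with several stationary points. His theorem 5 states that, for square-summable gains, $\theta_n$ tends to some stationary point. Three questions remain.

- *For which gains is there a limit?* The argument of [1] gives convergence to the stationary set. To obtain a single point, theorem 2 of [1] needs this set to be finite or to satisfy assumption (B) of that paper, and neither is checked for (1). General results based on the Łojasiewicz inequality avoid these hypotheses, but for $\gamma_n=n^{-a}$ they need $a>3/4$ [7] or, with martingale noise, $a>2/3$ [8].
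- *Where can the limit be?* For suitable continuous symbol laws, no noise and infinitely many taps, the only minima are the inverse filters [3]. Discrete symbols and finite length both create other minima [4, 5, 6].
- *How many limits are possible?* The works [4, 5, 6] exhibit spurious minima. We know of no published result determining their number or their possible positions.

Theorems 1 and 2 answer the first question. Theorem 3 shows that, after rescaling, the cost can approach any function of the direction that respects two obvious symmetries. Theorem 4 counts the well-conditioned minima for a fixed channel.

Several ideas are borrowed. Theorem 1 uses the differential forms of Ax [9]. Transcendence was recently used by Wang [10], Améndola and Rodriguez [11] and Okuno [12] to prove that Gaussian mixtures have finitely many critical points. Our cost also contains error functions, which need a further argument. The condition $\gamma_n\log n\to0$ and the use of attainability are classical in the ODE method [13]. Lemma 2 is an analogue, for sliding windows, of the averaging sets of [14]. Lemma 4 uses the error feedback of sigma-delta quantization. For binary symbols, the fixed-point equation behind section 6 appears in [17].

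The results are stated in section 2 and proved in sections 3 to 6.

## 2 Results

### 2.1 Convergence

We set $\mathrm{sign}(0)=1$ and $\Sigma=E[YY^T]$. Assumption (E) is in force throughout.

**(E)** *The $a_n$, $n\in\mathbf Z$, are i.i.d., centred, take finitely many values, and $\mu=Ea_0^2>0$. The $\xi_n$ are i.i.d. standard normal and independent of the symbols. Moreover $\sigma>0$, $c\neq0$ and $d\ge2$.*

**(G)** *The gains are non-increasing, tend to zero, and $\sum\gamma_n=\infty$. The radius satisfies $A>\alpha\lambda_{\min}(\Sigma)^{-1/2}$, and $\theta_0$ is deterministic with $0<|\theta_0|<A$.*

When $\Sigma$ is scalar, the condition on $A$ is that of [1].

Write $Y=z+\sigma\xi$. The vector $z$ takes finitely many values, and they span $\mathbf R^d$ because convolution by $c$ is injective. Put

$$G(x)=\sqrt{2/\pi}\,e^{-x^2/2},\qquad F(x)=\int_0^xG,\qquad g(x)=xF(x)+G(x)=E|x+\xi_0|.$$

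For $\theta=ru$ with $r>0$ and $|u|=1$, set $x=z^Tu/\sigma$ and $\Pi=I-uu^T$. Then

$$V(\theta)=\tfrac12\theta^T\Sigma\theta-\alpha J(\theta)+\tfrac12\alpha^2,\qquad J(\theta)=E|Y^T\theta|=\sigma rE[g(x)],\tag2$$

$$\nabla J=E[F(x)z+\sigma G(x)u],\qquad\nabla^2J=r^{-1}\Pi\,\Gamma\,\Pi,\qquad\Gamma(\theta)=\sigma^{-1}E[G(x)(zz^T+\sigma^2I)].\tag3$$

Since $\sigma r\sqrt{2/\pi}\le J\le(\theta^T\Sigma\theta)^{1/2}$, the quantity

$$\theta^T\nabla V=\theta^T\Sigma\theta-\alpha J(\theta)\tag4$$

is negative for small $\theta\ne0$ and positive for $|\theta|\ge A$. Thus $\mathcal S=\{\theta\ne0:\nabla V(\theta)=0\}$ is compact and interior to $\mathcal Q$. It contains all the local minima of $V$.

**Theorem 1** *The set $\mathcal S$ is finite.*

**Theorem 2** *Assume (G).*

- *If $\gamma_n\log n\to0$, then $\theta_n$ converges almost surely to a point of $\mathcal S$.*
- *In that case, every local minimum of $V$ is the limit with positive probability.*
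- *If $\gamma_n\log n\not\to0$, the probability that $\theta_n$ converges to a non-zero point is zero.*

We do not claim that every limit is a local minimum.

### 2.2 Channels with prescribed limits

Call a channel *white of power $\rho$* if $\Sigma=\sigma_y^2I$ with $\sigma_y^2=\rho+\sigma^2$. For such a channel

$$V(ru)=\frac{\sigma_y^2}2\Big(r-\frac{\alpha J(u)}{\sigma_y^2}\Big)^2-\frac{\alpha^2J(u)^2}{2\sigma_y^2}+\frac{\alpha^2}2 .$$

The local minima of $V$ therefore correspond to the local maxima of $J$ on the unit sphere, and non-degeneracy is preserved.

Let $\mathcal F$ be the space of smooth even functions on the sphere such that

$$f(u',0)=f(0,u'),\qquad u'\in\mathbf R^{d-1}.\tag5$$

By stationarity, $J\in\mathcal F$ for every channel.

**Theorem 3** *Fix the symbol law, $d$, $\sigma$ and $\rho>0$. Let $\mathcal U$ be a finite set of unit vectors $u=(u_0,\dots,u_{d-1})$ with $u_0u_{d-1}\ne0$, such that $\mathcal U=-\mathcal U$.*

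- *For every $f\in\mathcal F$, integer $m$ and $\epsilon>0$, there are a white channel of power $\rho$ and constants $\kappa>0$, $j$ such that $\kappa(J-j)-f$ has $C^m$ norm less than $\epsilon$ on the sphere and vanishes on $\mathcal U$ together with its derivatives of order at most $m$.*
- *If $\mathcal U$ is not empty, there is a white channel of power $\rho$ for which the directions of the local minima of $V$ are exactly the points of $\mathcal U$, and all these minima are non-degenerate.*

**Remarks:** By theorems 2 and 3, the number of possible limits has no bound in terms of the alphabet, the signal-to-noise ratio and $d$, even for two taps and binary symbols. The channels we construct are long, and we do not bound their length.

Taking $f=-|u-u^*|^{2k}$ near $u^*\in\mathcal U$ and $m=2k$ gives local minima of arbitrarily high degeneracy. So the eigenvalue hypothesis under which [1] expands the estimation error is not automatic for (1).

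Some restriction on the end taps is needed: for $d=2$, (5) excludes $\mathcal U=\{\pm(1,0)\}$.

### 2.3 The number of limits for a given channel

Many limits occur even when the channel is fixed and invertible.

**(P)** *The symbols are uniform on $\{\pm1,\pm3,\dots,\pm(K-1)\}$ with $K$ even, and $\sum c_i\zeta^i\ne0$ for $|\zeta|=1$.*

Set

$$\Lambda=\frac1\pi\int_0^\pi\Big|\frac{\sin Kt}{K\sin t}\Big|\,dt<1,$$

which is $2/\pi$ for binary symbols. Let $N$ be the number of *well-conditioned* minima, that is, of points of $\mathcal S$ where $\nabla^2V\ge\Sigma/2$. Let $N_\epsilon$ count those for which the output $Y^T\theta$ has correlation coefficient at most $\epsilon$ in modulus with every symbol.

**Theorem 4** *Assume (P) and let $\epsilon>0$. There is $C=C(K,c,\epsilon)$ such that, for $d\ge C$ and $\Lambda^d\le\sigma\le d^{-C}$,*

$$(d^{-C}/\sigma)^d\le N_\epsilon\le N\le(d^{C}/\sigma)^d .$$

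In this range, $\log N_\epsilon\sim\log N\sim d\log(1/\sigma)$ as soon as $\log(1/\sigma)/\log d\to\infty$. Theorem 2 applies to each of these points. The upper bound concerns well-conditioned minima only.

## 3 Proof of theorem 1

Suppose that $\mathcal S$ is infinite. It is compact and real analytic, so by the curve selection lemma [18] it contains a non-constant analytic arc $\theta(t)$. The function $V$ is constant on this arc.

Let $\mathbf K$ be the field of meromorphic germs at $t=0$, with $D=d/dt$. Let $\mathrm d:\mathbf K\to\Omega$ be the universal derivation over $\mathbf C$. We use two standard facts [9].

- Elements of $\mathbf K$ are algebraically independent over $\mathbf C$ if and only if their differentials are linearly independent over $\mathbf K$. In particular $\mathrm de^f/e^f-\mathrm df\ne0$ for non-constant holomorphic $f$.
- The formula $\mathcal L(f_1\,\mathrm df_2)=Df_1\,\mathrm df_2+f_1\,\mathrm dDf_2$ defines an additive operator on $\Omega$.

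Call a form *invariant* if $\mathcal L$ annihilates it. If an invariant form is a combination of independent invariant forms, applying $\mathcal L$ shows that the coefficients are constant.

*Step 1: A relation between invariant forms.* Let $z$ take the values $z_j$ with probabilities $p_j>0$. Denote by $x_j,F_j,G_j,g_j\in\mathbf K$ the corresponding functions along the arc, and set

$$\omega_j=\mathrm dG_j/G_j+x_j\,\mathrm dx_j,\qquad\eta_j=\mathrm dF_j-G_j\,\mathrm dx_j-F_j\omega_j .$$

From $DG_j=-x_jG_jDx_j$ and $DF_j=G_jDx_j$, these forms are invariant. Direct computation also gives

$$\mathrm d\omega_j=0,\qquad\mathrm d\eta_j=\omega_j\wedge\eta_j,\qquad\mathrm dg_j=F_j\,\mathrm dx_j+x_j\eta_j+g_j\omega_j .$$

The functions $r$ and $x_j$ are algebraic in $\theta$, so their differentials obey the chain rule. Applying $\mathrm d$ to (2) yields

$$\mathrm dV=\nabla V^T\mathrm d\theta-\alpha\sigma r\sum p_j(x_j\eta_j+g_j\omega_j).$$

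Both $\mathrm dV$ and $\nabla V$ vanish, hence

$$\sum p_j(x_j\eta_j+g_j\omega_j)=0.\tag6$$

Terms with constant $x_j$ are zero, and we discard them. Some term remains: otherwise $u$ is constant, and then so is $r$ by (4). A term is unchanged when $x_j$ is replaced by $-x_j$. Merging equal terms, we may assume that the $x_j^2$ are distinct, the weights being still positive. By (6), the $\eta_j$ are dependent modulo the span $W$ of the $\omega_j$.

*Step 2: A minimal relation.* Let $\eta_1,\dots,\eta_m$ be a minimal family dependent modulo $W$. By invariance,

$$\sum_{j\le m}\lambda_j\eta_j=\omega,\tag7$$

where $\lambda_1=1$, the $\lambda_j$ are non-zero constants, and $\omega$ is a constant combination of the $\omega_j$. Differentiating and eliminating $\eta_1$, we get

$$\omega_1\wedge\omega+\sum_{j=2}^m\lambda_j(\omega_j-\omega_1)\wedge\eta_j=0 .$$

As $\eta_2,\dots,\eta_m$ are independent modulo $W$, we have $\omega_j=\omega_1$ for $j\le m$, and $\omega_1\wedge\omega=0$.

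By the first fact, $\omega_1\ne0$, so $\omega=\nu\omega_1$ with $\nu$ constant. The same fact, with $f=(x_1^2-x_j^2)/2$, gives $x_j^2=x_1^2+k_j$ and $G_j=\kappa_jG_1$ with constants $k_j,\kappa_j$. Here $k_j\ne0$ for $j\ge2$.

*Step 3: Contradiction.* With $R=(\nu+\sum\lambda_jF_j)/G_1$, equation (7) becomes

$$\mathrm dR=\Big(x_1R+1+\sum_{j=2}^m\lambda_j\kappa_j\frac{x_1}{x_j}\Big)\mathrm dx_1 .$$

Thus $R$ is algebraic over $\mathbf C(x_1)$, and the bracket is its derivative. Take the normalized trace from $\mathbf C(x_1,\dots,x_m,R)$ to $\mathbf C(x_1)$, which commutes with differentiation. For $j\ge2$, the trace of $x_1/x_j$ is zero, since $x_1^2+k_j$ is not a square in $\mathbf C(x_1)$.

We obtain a rational function $R_0$ with $R_0'-xR_0=1$. A pole of $R_0$ would produce a pole on the left side, and no polynomial is a solution, by degrees. ∎

## 4 Proof of theorem 2

### 4.1 Proof of the first assertion

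Put $t_n=\gamma_1+\dots+\gamma_n$. Let $f_i$ be a fixed function of $(Y_i,\dots,Y_{i-d+1})$ with $|f_i|\le C(1+|Y_i|^2)$. Then

$$\Delta_n(f)=\sup\Big\{\Big|\sum_{i=l+1}^m\gamma_i(f_i-Ef_i)\Big|:\ n\le l\le m,\ t_m-t_l\le1\Big\}\longrightarrow0\quad\text{a.s.}\tag8$$

Indeed, the sum splits into $2d+q$ sums of independent variables with an exponential moment. For fixed $l$, apply Doob's inequality to their exponentials, with parameter a small multiple of $1/\gamma_l$. Since $\sum\gamma_i^2\le\gamma_l$ on the window, a deviation $\epsilon$ has probability at most $Ce^{-\kappa_\epsilon/\gamma_l}$. This is summable in $l$.

**Lemma 1** *Let $\mathcal K\subset\mathcal Q\setminus(\mathcal S\cup\{0\})$ be compact and $\epsilon>0$. There are $\kappa>0$ and increasing events $\mathcal A_n$, depending only on $(Y_i)_{i>n}$, with $P(\mathcal A_n)\to1$, on which the following holds for all $l\ge n$:*

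- *$|\theta_{l+1}-\theta_l|\le\epsilon$;*
- *if $\theta_l\in\mathcal K$, there is $m>l$ with $V(\theta_m)\le V(\theta_l)-\kappa$ and $|\theta_i-\theta_l|\le\epsilon$ for $l\le i\le m$.*

**Proof** On $\mathcal Q$ we have $|H|\le\bar H(Y)=\alpha|Y|+A|Y|^2$, so the first property follows from (8). Let $B=1+E\bar H$. Fix $x\in\mathcal K$ and put $v=\nabla V(x)\ne0$. For $|\theta-x|\le\delta$,

$$|H(\theta,Y)-H(x,Y)|\le b(Y)=\delta|Y|^2+2\alpha|Y|\,1_{|Y^Tx|\le\delta|Y|}.$$

Choose $\delta<\min(\epsilon,1,|x|)$ so small that $Eb\le|v|/4$, that $|\nabla V-v|\le|v|^2/(4B)$ on this ball, and that $v^T\theta>0$ at its points of norm $A$. The last requirement is possible by (4).

Let $\tau=\delta/(2B)$. Suppose $|\theta_l-x|<\delta/2$, and let $m$ be the last index with $t_m-t_l\le\tau$. Assume that $\gamma_n$ and the quantities $\Delta_n$ for $\bar H$, $b$ and $v^TH(x,\cdot)$ are small enough. Then $|\theta_i-\theta_l|\le B\tau$ up to time $m$. The projections can only decrease $v^T\theta$, so

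$$v^T(\theta_m-\theta_l)\le\sum_{i=l+1}^m\gamma_i\big(v^TH(x,Y_i)+|v|b(Y_i)\big)\le-|v|^2\tau/2 .$$

Hence $V(\theta_m)\le V(\theta_l)-|v|^2\tau/4$. Finitely many of the balls $|\theta-x|<\delta/2$ cover $\mathcal K$. ∎

Consider a band $\mathcal K=\{v\le V\le v+\delta\}\cap\mathcal Q$ which avoids $\mathcal S\cup\{0\}$. Take $\epsilon$ such that $V$ varies by at most $\delta$ over a distance $\epsilon$. Use single steps below the level $v$, and the second property inside the band. This shows that, on $\mathcal A_n$,

$$V(\theta_n)\le v+\delta\quad\Longrightarrow\quad V(\theta_i)\le v+2\delta\ \text{ for all }i\ge n.\tag9$$

By theorem 1, every interval of levels contains such a band, so $V(\theta_n)$ converges. By lemma 1, every compact set avoiding $\mathcal S\cup\{0\}$ is then visited finitely often. The increments tend to zero and $\mathcal S$ is finite, so $\theta_n$ converges to a point of $\mathcal S\cup\{0\}$.

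It remains to exclude $0$. Let $\mathcal G_i$ be the event that $|Y_{i-j}|\le R$ for $0\le j<d$, and that $\sum_{j<d}|u^TY_{i-j}|\ge1/R$ for all unit $u$. Signals close to a unit impulse show that $P(\mathcal G_i)>0$ for some $R$.

Suppose $\theta_n\to0$, and let $i$ be large. Write $X_j=\theta_{i-d+j}$, $w_j=X_j-X_{j-1}$ and $X_0=|X_0|u$ with $|u|=1$. On $\mathcal G_i$ we have $w_j^TX_{j-1}\ge0$, and $w_j$ is $Y_{i-d+j}$ times a scalar of modulus at least $\alpha\gamma_i/2$. Using $2\sum_{l<j}|w_l||w_j|\le(d-1)\sum|w_j|^2$, we get

$$|X_d|^2-|X_0|^2\ge\frac2d\sum|w_j^TX_{j-1}|+\sum|w_j|^2\ge\frac2d\sum|w_j^TX_0|+\frac1d\sum|w_j|^2 .$$

Thus $|\theta_i|-|\theta_{i-d}|\ge d^{-1}\sum|w_j^Tu|\ge\kappa\gamma_i$ on $\mathcal G_i$, with $\kappa=\alpha/(2dR)$. At every late step we also have $|\theta_i|\ge|\theta_{i-1}|(1-\gamma_i|Y_i|^2)$. By (8), the bounded sum $\sum_{d\le i\le n}(|\theta_i|-|\theta_{i-d}|)$ is at least $(\kappa P(\mathcal G_0)-o(1))t_n$, a contradiction.

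### 4.2 Proof of the second assertion

Let $\theta^*$ be a local minimum. It is strict by theorem 1.

*Step 1: Periodic inputs.* We claim that, for $x\ne0$ and unit $\zeta$, there is a periodic signal $y$ such that no $Y_i^Tx$ vanishes and the mean of $\zeta^TH(x,Y_i)$ is positive.

Take a power of two $L>d$ such that the polynomials $\sum x_it^i$ and $t^L+1$ have no common root. On the sequences with $y_{i+L}=-y_i$, the map $y\mapsto o=x*y$ is then invertible. The outputs $o$ with entries $\pm\alpha$ span this space, so one of them has $\zeta^TY_0\ne0$.

For this signal all the updates vanish. Replace $o_0$ by $o_0-s$, keeping antiperiodicity. Then $\sum_{i=0}^{L-1}\zeta^TH(x,Y_i)=s\,\zeta^TY_0+O(s^2)$, which is positive for small $s$ of the right sign.

*Step 2: Steering.* Join $\theta_0$ to $\theta^*$ by a path in $\{0<|\theta|<A\}$. Let $\mathcal K$ be a closed $3r$-neighbourhood of the path inside this set. By compactness, finitely many signals serve all $(x,\zeta)$ with $x\in\mathcal K$, with $|Y_i^Tx|\ge\kappa$ and mean at least $2\kappa$, for some $\kappa>0$.

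Cut time into blocks whose length $R$ is a large multiple of all the periods. Given a target $x^*$ on the path, ask that in the block following time $n$ the signal be within $\delta$ of the one serving $\theta_n$ and the direction $\zeta$ of $x^*-\theta_n$. Only the first $d$ steps of a block involve older inputs, which are bounded independently of $R$. So for small $\delta$ and large $n$,

$$\zeta^T(\theta_{n+R}-\theta_n)\ge\kappa R\gamma_n-C(\gamma_n-\gamma_{n+R}).$$

With $D_n=|\theta_n-x^*|$, this gives

$$D_{n+R}^2+C'\gamma_{n+R}\le D_n^2+C'\gamma_n-2\kappa R\gamma_nD_n+C'\gamma_n^2 .$$

If we start late enough with $D_n\le2r$, the iterates stay in $\mathcal K$ and tend to $x^*$, uniformly over the admissible signals.

With positive probability, the signal is so small up to a given late time that the iterate is still within $r$ of $\theta_0$. We then use successive targets along the path, spaced by at most $r$ and ending at $\theta^*$. Each block has positive conditional probability, because the noise is Gaussian. Hence, for every neighbourhood of $\theta^*$, there are arbitrarily large $n$ for which, with positive probability, $\theta_n$ lies in it and the last $d$ inputs are bounded by a fixed constant.

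*Step 3: Trapping.* Choose $r$ such that the ball $|\theta-\theta^*|\le2r$ contains no other point of $\mathcal S\cup\{0\}$ and $\theta^*$ is the unique minimizer on it. Choose $v>V(\theta^*)$ and $\delta>0$ such that $V>v+2\delta$ on the shell $r\le|\theta-\theta^*|\le2r$. Repeat the proof of (9) with the band restricted to the ball of radius $r$, and with $\epsilon<r$. On $\mathcal A_n$, an iterate $\theta_n$ in this ball with $V(\theta_n)\le v$ has no successor in the shell, so the sequence converges to $\theta^*$.

Let $n'=n+d+q$. The event $\mathcal A_{n'}\cap\{|\xi_i|\le1,\ n<i\le n'\}$ is independent of the past at time $n$, and has positive probability for large $n$. On its intersection with the event of step 2, $\theta_{n'}-\theta_n=O(\gamma_n)$. The assertion follows.

### 4.3 Proof of the third assertion

Let $e_j$ be a basis vector and $0<\epsilon<1$. The event $|Y_n-\sqrt{\epsilon/\gamma_n}\,e_j|\le1$ has probability at least $\kappa e^{-\epsilon/(\sigma^2\gamma_n)}$. For infinitely many $n$ we have $\gamma_i\ge\kappa'/\log n$ for all $i\le n$. So these probabilities have an infinite sum when $\epsilon$ is small. The events are independent along each residue class modulo $d+q$. Hence, almost surely, they occur infinitely often for every $j$.

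Suppose $\theta_n\to x$ with $x_j\ne0$. Along these events $\gamma_nH(\theta_{n-1},Y_n)\to-\epsilon x_je_j$. Then (1) gives $x=\pi_A(x-\epsilon x_je_j)=x-\epsilon x_je_j$, which is false. ∎

## 5 Proof of theorem 3

We build a channel for which the cumulants of $Y^Tu$ of order below $k$ do not depend on $u$, while that of order $k$ is prescribed.

### 5.1 Proof of the first assertion

Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ satisfying (5). Equivalently, the coefficient of $x^\nu$ is unchanged when the multi-index $\nu$ is translated. Multiplication by $|x|^2$ embeds $\mathcal P_j$ in $\mathcal P_{j+2}$.

*Step 1: The $\mathcal P_k$ with $k$ even have a dense union in $\mathcal F$.* For a function $f$ on $\mathbf R^d$, define

$$\mathcal Tf(x)=f(0)+\sum_{0\le i\le j<d}(1-Z_i)(1-Z_j)\big[f(x_i,\dots,x_j,0,\dots,0)\big],$$

where $Z_i$ sets $x_i=0$. The term $(i,j)$ is a function of $(x_i,\dots,x_j)$ which depends only on $j-i$ and vanishes when $x_ix_j=0$. So $\mathcal Tf$ satisfies (5). If $f$ satisfies (5), each block can be moved back to its place, and the sum telescopes to $\mathcal Tf=f$. Moreover, $\mathcal T$ preserves even polynomials and is continuous for the $C^m$ norm on the unit ball.

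Extend $f\in\mathcal F$ by homogeneity and a radial cut-off, approximate it by even polynomials, and apply $\mathcal T$. Multiplying the homogeneous parts by powers of $|x|^2$ proves the claim.

*Step 2: Exact moments.* For a finite sequence $b$, put $Q_j^b(x)=\sum_i(b*x)_i^j\in\mathcal P_j$. Let $g_j=E\xi_0^j$.

**Lemma 2** *For even $k\ge4$, there are an integer $\ell$ and a continuous map $P\mapsto b\in\mathbf R^\ell$, defined near $0$ in $\mathcal P_k$, such that*

$$Q^b_j=\ell g_j|x|^j\quad(2\le j<k),\qquad Q_k^b=\ell(g_k|x|^k+P).$$

**Proof** On $\mathcal P_2\times\dots\times\mathcal P_k$, take one coordinate for each translation class of multi-indices $\nu$: the coefficient of $x^\nu$ divided by the multinomial coefficient. The coordinates of $(Q_j^b)_j$ are

$$\Phi_\nu(b)=\sum_i\prod_lb_{i-l}^{\nu_l}.$$

Distinct classes involve disjoint sets of monomials, so the $\Phi_\nu$ are linearly independent. Put $R_{\nu,i}=\partial\Phi_\nu/\partial b_i$. The polynomials $R_{\nu,0}$ are also independent: a relation between them would hold at every $i$ by translation, and would give one between the $\Phi_\nu$.

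Let $(\zeta_i)_{i\in\mathbf Z}$ be i.i.d. standard normal. For $1\le i\le\ell$, set

$$b_i(s)=\zeta_i+\sum_\nu s_\nu R_{\nu,i}(\zeta).$$

By the ergodic theorem, the coefficients of the polynomial map $s\mapsto\ell^{-1}\Phi(b(s))$ converge almost surely as $\ell\to\infty$. The limit map sends $0$ to $(g_j|x|^j)_j$. By stationarity, its derivative at $0$ is the Gram matrix $E[R_{\nu,0}(\zeta)R_{\nu',0}(\zeta)]$, which is invertible.

Fix a sample for which the convergence holds. For large $\ell$, the inverse function theorem gives a continuous right inverse on a neighbourhood of $(g_j|x|^j)_j$. ∎

*Step 3: The channel.* Let $\varphi$ be the characteristic function of a symbol, and $\kappa_j$ its cumulants. Infinitely many even cumulants are non-zero. Otherwise the almost periodic function $|\varphi|^2$ would be the exponential of a non-constant real polynomial.

Fix an even $k\ge4$ with $\kappa_k\ne0$, and let $b$ be given by lemma 2. Define $\beta>0$ by $\mu\ell\beta^2=\rho$. The channel consists of $n$ copies of $\beta b/\sqrt n$, separated by $d$ zeros. It is white of power $\rho$. For $|u|=1$,

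$$J(u)=\frac2\pi\int_0^\infty\frac{1-\mathrm{Re}\,\phi(t,u)}{t^2}\,dt,\qquad\phi(t,u)=e^{-\sigma^2t^2/2}\prod_i\varphi\big(t\beta(b*u)_i/\sqrt n\big)^n .$$

For $0\le t\le\log n$, expanding $\log\varphi$ gives

$$\log\phi(t,u)=\psi_n(t)+n^{1-k/2}\,\ell\kappa_k\frac{(\mathrm i\beta t)^k}{k!}P(u)+O\big(n^{(1-k)/2}t^{k+1}\big).$$

This holds in $C^m$ of the sphere, uniformly for $P$ in a small closed ball. The function $\psi_n$ depends neither on $u$ nor on $P$. It is $O(t^2)$, and equals $-\sigma_y^2t^2/2+o(1)$ uniformly on this range.

For $t>\log n$, the $C^m$ norm of $\phi(t,\cdot)$ is $O((nt)^me^{-\sigma^2t^2/2})$. Its integral is smaller than any power of $1/n$. Therefore

$$J=j_n+\beta'n^{1-k/2}(P+o(1)),\qquad\beta'=-\frac{2\ell\kappa_k(\mathrm i\beta)^k}{\pi\,k!}\int_0^\infty t^{k-2}e^{-\sigma_y^2t^2/2}dt\ne0 .$$

Replace $P$ by a small multiple of itself with the sign of $\beta'$. For any bounded ball of $\mathcal P_k$, we obtain channels depending continuously on $P$, and constants $\kappa'_n>0$, such that $\kappa'_n(J-j_n)-P\to0$ in $C^m$, uniformly on the ball.

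*Step 4: Exact derivatives.* Let $\mathcal Jf$ list the $m$-jets of $f$ at one point of each pair $\pm u$ of $\mathcal U$. Even polynomials divisible by $u_0u_{d-1}$ satisfy (5) and, by interpolation, realize all such jets. So $\mathcal J$ has a linear right inverse $\mathcal R$ with values in some $\mathcal P_{k_0}$.

Given $\delta>0$, choose $P_0\in\mathcal P_k$ close to $f$, with $k\ge k_0$ as in step 3. Apply that step to $P=P_0+\mathcal Rw$, $|w|\le\delta$. If $P_0$ is close enough and $n$ is large, then

$$\mathcal J\big(\kappa'_n(J-j_n)-f\big)=w+e(w),$$

where $e$ is continuous and $|e|\le\delta$. By Brouwer's theorem, this vanishes for some $w$. Taking $\delta$ small gives the first assertion.

### 5.2 Proof of the second assertion

We work on projective space. Pick $u^*\in\mathcal U$ and let $f_0=\pm u_0u_{d-1}$, with $f_0(u^*)>0$. This quadratic form has one local maximum, which is non-degenerate. At its other critical points the Hessian has a positive eigenvalue. The sets $\{f_0>0\}$ and $\{f_0<0\}$ are connected, and each contains one critical point. By a diffeomorphism compactly supported in these sets, move the maximum to $u^*$ and the minimum off $\mathcal U$.

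The other points of $\mathcal U$ are now regular. Near a regular point, a function can be modified so as to acquire exactly two critical points, non-degenerate and of any two consecutive indices [15, lemma 8.2]. We do this near each of these points, placing there a maximum.

The resulting $f$ still vanishes where $u_0u_{d-1}=0$, so $f\in\mathcal F$. It has non-degenerate maxima on $\mathcal U$, and its Hessian has a positive eigenvalue at every other critical point. By compactness, the same is true of any function that is $C^2$-close to $f$ and has the same 2-jets on $\mathcal U$. Apply the first assertion with $m=2$. ∎

## 6 Proof of theorem 4

Constants depend only on $K,c,\epsilon$, and $d$ is large. We may assume $c_0c_q\ne0$. Write $\mathsf C\theta=c*\theta\in\mathbf R^{d+q}$, so that $z=\mathsf C^Ta$ for a vector $a$ of symbols, and $\Sigma=\mu\mathsf C^T\mathsf C+\sigma^2I$. By (P), $|\mathsf C\theta|\asymp|\theta|$ uniformly in $d$.

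### 6.1 Proof of the upper bound

The variable $X=Y^T\theta$ satisfies $EX^4\le3(EX^2)^2$, so $J(\theta)\asymp|\theta|$. By (4), $|\theta|\asymp1$ on $\mathcal S$.

Let $\theta$ be well-conditioned. By (3), $\Pi\Gamma\Pi$ is bounded, and so is $u^T\Gamma u=\sigma E[G(x)(x^2+1)]$. Since $\Gamma\ge0$, it follows that $\|\Gamma(\theta)\|\le C$.

If $|\theta'-\theta|\le\sigma d^{-2}$, then $|x'-x|\le Cd^{-3/2}$, because $|z|\le C\sqrt d$. So $G(x')=(1+o(1))G(x)$ when $|x|\le d$, and $G(x')\le e^{-d^2/4}$ otherwise. As $\sigma\ge\Lambda^d$, we get $\Gamma(\theta')\le\Gamma(\theta)+o(1)I$, and then $\nabla^2V(\theta')\ge\Sigma/4$.

Hence $\theta$ is the only stationary point of this ball. Comparing volumes gives $N\le(Cd^2/\sigma)^d$.

### 6.2 Proof of the lower bound

We look for many vectors $w$, close to the range of $\mathsf C$, which nearly solve $E[a\,\mathrm{sign}(w^Ta)]=\mu w$ and keep $w^Ta$ away from zero. A few coordinates make the law of the output exactly flat near zero, and almost all the others are then free. The next lemma is proved in the appendix.

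**Lemma 3** *There are a finite vector $b$, a number $p>0$ and $s\in[0.74,0.745]$ with $\max(p,|b|_\infty)\le\min(1,\epsilon|b|/2)$, such that $B=b^Ta$ takes each of the values $\pm p$ with probability $p$, satisfies $|B|\ge5p/2$ otherwise, and*

$$\mu b=E\big[a\,\mathrm{sign}(B)\,(1_{|B|>p}+s1_{|B|=p})\big].$$

*Step 1: Exact flatness.* Let $m$ be the least integer with $\delta=pK^{-m}\le d^{-3}$. Put $b'=(pK^{-1},\dots,pK^{-m})$. Up to the order of the coordinates, we take

$$w=(b,b',b',v),\qquad w^Ta=B+U+U'+T .$$

The four terms are independent, and $U,U'$ are uniform on the odd multiples of $\delta$ in $(-p,p)$. Assume that $|T|\le p/2$ and $T\notin2\delta\mathbf Z$. Let $\tilde T=T+\chi(T)$ be the nearest odd multiple of $\delta$.

If $|B|>p$, then $w^Ta$ has the sign of $B$ and modulus at least $2\delta$. If $|B|=p$, then $B+U+U'\in2\delta\mathbf Z$, so replacing $T$ by $\tilde T$ does not change the sign. This event has probability $2p$, and on it $B+U$ is uniform on the odd multiples of $\delta$ in $(-2p,2p)$. Therefore

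$$E[\mathrm{sign}(w^Ta)\mid\text{the symbols in }U'\text{ and }T]=U'+\tilde T,$$

and the same holds with $U$ in place of $U'$.

For an odd multiple $t\in(0,2p)$ of $\delta$, we have $P(U+U'>t)=((2p-t)^2-\delta^2)/(8p^2)$. Consequently

$$s':=P(|U+U'+\tilde T|<p)=\frac34-\frac{E\tilde T^2-\delta^2}{4p^2}.$$

The residual $\mathcal R=E[a\,\mathrm{sign}(w^Ta)]-\mu w$ thus vanishes on the two blocks $b'$. It equals $E[a\chi(T)]$ on the block $v$, and $(s'-s)E[a\,\mathrm{sign}(B)1_{|B|=p}]$ on the block $b$. With $\tau=(3-4s)p^2\in[0.02p^2,0.04p^2]$, we obtain

$$|\mathcal R|\le|E[a\chi(T)]|+C\,|E\tilde T^2-\delta^2-\tau|.\tag{10}$$

*Step 2: The range of $\mathsf C$.* Call *margins* the first and last $L=\lceil C_1\log d\rceil$ coordinates.

**Lemma 4** *For $C_1$ large, there is a linear map $\mathcal B$ on the vectors $w$ vanishing on the margins, with $|\mathcal Bw|_1\le d^{-3}|w|_\infty$, such that the following holds. For every such $w$ and every $\eta>0$, some vector $e$ supported on the margins, with entries in $2\eta\mathbf Z$, satisfies*

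$$|e-\mathcal Bw|_\infty\le C\eta,\qquad\mathrm{dist}(w+e,\mathrm{range}\,\mathsf C)\le C\eta d^{-3}.$$

**Proof** By (P), $c$ has a two-sided convolution inverse with exponential decay. Apply it to $w$, and let $\theta$ be the restriction of the result to $[0,d-1]$. Then $\mathcal Bw=\mathsf C\theta-w$ is supported on the first and last $q$ coordinates, where it is exponentially small in $L$.

Start from $\mathsf C\theta$. For $i=0,\dots,L-1$ in turn, round coordinate $i$ to $2\eta\mathbf Z$ by adding a multiple of the translate of $c$ that begins at $i$. Proceed in the same way from the right end. All the multiples are $O(\eta)$.

We reach a vector $w+e+e'$ of the range, where $e$ is as required and $e'$ vanishes on the margins, with $|e'|_\infty\le C\eta$. Since $e'+\mathcal Be'$ is in the range, so is $w+e-\mathcal Be'$. ∎

*Step 3: The free coordinates.* Let $M$ be a prime between $d^{-C_2}/\sigma$ and twice this number, where $C_2$ is large. Put $\eta=\delta/M$. If the constant of the theorem is at least $C_2+2$, then

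$$d^2\le M\le\Lambda^{-d},\qquad\sigma\le Cd^{3-C_2}\eta\le\eta/d,\qquad\eta\le d^{-5}.$$

Place $b,b',b'$ outside the margins. The block $v$ consists of the margins, filled by lemma 4, of two coordinates $v'\in2\eta\mathbf Z$ and $v''\in\eta+2\eta\mathbf Z$, and of the remaining coordinates

$$v_i=2\eta k_i,\qquad k_i\in\{0,\dots,M-1\},\qquad i\in I,\qquad|I|=d-O(\log d).$$

Then $T$ is an odd multiple of $\eta$. Write $T=\delta-2\eta j$ with $j$ an integer. The value $\chi(T)$ is $2\eta$ times the centred residue of $j$ modulo $M$. By summation by parts, the Fourier coefficients of $\chi$ and $\chi^2$ on $\mathbf Z/M\mathbf Z$ have absolute sums $O(\log M)$.

With $\varphi(t)=\sin Kt/(K\sin t)$, define

$$\Xi=\sum_{l=1}^{M-1}\big(|\hat\chi(l)|+|\widehat{\chi^2}(l)|\big)\sum_{i\in I}\ \prod_{i'\in I\setminus\{i\}}|\varphi(2\pi lk_{i'}/M)| .$$

By Fourier expansion and independence, whatever the other coordinates are,

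$$|E[a_i\chi(T)]|\le K\Xi\ \text{ for all }i,\qquad|E\chi(T)^2-\widehat{\chi^2}(0)|\le\Xi.\tag{11}$$

As $M$ is prime, the average of each factor $|\varphi|$ over $k_{i'}$ is $\Lambda+O(1/M)$. The average of $\Xi$ is therefore at most $d^{C_3}\Lambda^d\le d^{C_3}\sigma$, with $C_3$ independent of $C_2$. For $C_2$ large, at least half of the choices $(k_i)$ have $\Xi\le\eta d^{-3}$. Fix one of them.

*Step 4: Tuning.* Let $\tau'=\tau+\delta^2-\widehat{\chi^2}(0)=\tau+O(d^{-6})$. Choose $v'$ with $\mu v'^2=\tau'-d^{-4}+O(\eta)$. Let $v''$ run through $(0,2d^{-2}]$ in steps of $2\eta$, the margins being recomputed each time. Their $\ell^1$ norm is $O(d^{-3})$, so

$$\mu|v|^2-\tau'=\mu v''^2-d^{-4}+O(d^{-5}).$$

This quantity changes sign. Each step moves the margin entries by $O(\eta)$, and so moves $|v|^2$ by $O(\eta d^{-2})$. Hence $\mu|v|^2=\tau'+O(\eta d^{-2})$ for some $v''$.

Since $(K-1)^2<3\mu$, we have $|T|\le\sqrt{3\tau}+o(1)<p/2$, and step 1 applies. Insert

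$$E\tilde T^2=\mu|v|^2+2v^TE[a\chi(T)]+E\chi(T)^2$$

in (10), and use (11) and lemma 4. We obtain

$$|w^Ta|\ge\eta\ \text{ for all }a,\qquad|\mathcal R|+\mathrm{dist}(w,\mathrm{range}\,\mathsf C)\le C\eta d^{-2}.\tag{12}$$

*Step 5: Conclusion.* Choose $\theta^0$ with $|\mathsf C\theta^0-\alpha w|\le C\eta d^{-2}$. Then $|\theta^0|\asymp1$. On the ball $|\theta-\theta^0|\le\eta/d$, we have $z^T\theta=\alpha w^Ta+O(\eta d^{-1/2})$. So $x$ has the sign of $w^Ta$, and $|x|\ge d/C$.

The Gaussian tails in (3) are $O(e^{-d^2/C'})$, which is negligible because $\eta\ge\sigma\ge\Lambda^d$. By (3) and (12),

$$|\nabla V(\theta^0)|\le C\eta d^{-2},\qquad\nabla^2V\ge\Sigma/2\ \text{ on the ball}.$$

Thus there is a well-conditioned minimum within $C\eta d^{-2}$ of $\theta^0$. The correlation of its output with any symbol is at most $|w|_\infty/|w|+o(1)\le\epsilon$.

Different choices of $(k_i)$ give vectors $w$ at distance at least $2\eta$, hence different minima. Since $M\le\Lambda^{-d}$,

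$$N_\epsilon\ge\tfrac12M^{d-O(\log d)}\ge(d^{-C}/\sigma)^d .\qquad∎$$

## 7 Appendix: proof of lemma 3

Let $r$ and $k$ be odd integers tending to infinity, with $r^3/k\to\lambda>0$. Put

$$Z=a_1+\dots+a_k,\qquad L=Z-ra_0\in2\mathbf Z,\qquad p=P(Z=r)/K .$$

Define $f=\mathrm{sign}(L)$ if $L\ne0$. If $L=0$, set $f=\mathrm{sign}(a_0)$ when $|a_0|>1$ and $f=sa_0$ when $|a_0|=1$. Determine $s$ by the linear equation

$$E[(a_0+rZ/k)f]=\mu p.\tag{13}$$

Set $\beta=E[Zf]/(k\mu)$ and $b=(p-r\beta,\beta,\dots,\beta)$. Then $\mu b=E[af]$ and $B=\beta L+pa_0$.

Let $\kappa=(2/\pi k\mu)^{1/2}$. The local limit theorem and the Berry–Esseen bound in $L^1$ [16] give, uniformly in odd $n$,

$$P(Z=n)=\kappa\big(e^{-n^2/2k\mu}+O(k^{-1/2})\big),\qquad E|Z|=k\mu\kappa\,(1+O(k^{-1/2})).$$

In particular $\kappa\sim Kp$. Note that $rk^{-1/2}\to0$. With $t=r|a_0|$, we find

$$E[a_0f1_{L\ne0}\mid a_0]=-|a_0|\,P(-t\le Z<t)=-|a_0|\kappa\Big(t-\frac{t^3}{6k\mu}+o(1)\Big),$$

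$$\frac rkE[Zf1_{L\ne0}\mid a_0]=\frac rk\Big(E|Z|-\frac{\kappa t^2}2+O(\kappa r)\Big)=\kappa\Big(r\mu-\frac{rt^2}{2k}+o(1)\Big).$$

The event $L=0$ contributes $(1+r^2/k)\big(\kappa(K/2+o(1))-2(1-s)p\big)$ to (13). Averaging over $a_0$ and dividing by $p$, we obtain

$$2(1-s)=\frac{K^2}2-\mu-\lambda K\,\frac{3\mu^2-Ea_0^4}{6\mu}+o(1).$$

Here $\mu=(K^2-1)/3$, so $K^2/2-\mu\ge1$ and $Ea_0^4\le(K-1)^2\mu<3\mu^2$. We can therefore choose $\lambda>0$ such that $s\to0.7425$.

We then have $\beta\sim\kappa\sim Kp$. If $L\ne0$, the variable $B$ has the sign of $L$, and $|B|\ge2\beta-(K-1)p=(K+1+o(1))p$. If $L=0$, then $B=pa_0$. This gives the required law of $B$, and identifies $f$ with the weight in the lemma. Finally, $p$ and $|b|_\infty=O(rk^{-1/2})$ tend to zero, whereas $|b|^2\ge k\beta^2\to2/(\pi\mu)$. ∎

## References

[1] B. Delyon, "General results on the convergence of stochastic algorithms", *IEEE Trans. Automat. Control* 41, 1996.

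[2] Y. Sato, "A method of self-recovering equalization for multilevel amplitude-modulation systems", *IEEE Trans. Commun.* 23, 1975.

[3] A. Benveniste, M. Goursat, G. Ruget, "Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications", *IEEE Trans. Automat. Control* 25, 1980.

[4] J. E. Mazo, "Analysis of decision-directed equalizer convergence", *Bell Syst. Tech. J.* 59, 1980.

[5] Z. Ding, R. A. Kennedy, B. D. O. Anderson, C. R. Johnson, "Local convergence of the Sato blind equalizer and generalizations under practical constraints", *IEEE Trans. Inform. Theory* 39, 1993.

[6] Y. Li, K. J. R. Liu, Z. Ding, "On the convergence of blind channel equalization", report TR 95-47, University of Maryland, 1995.

[7] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema", *Stochastic Process. Appl.* 125, 2015.

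[8] S. Dereich, S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes", arXiv:2102.09385.

[9] J. Ax, "On Schanuel's conjectures", *Ann. of Math.* 93, 1971.

[10] Wang, "On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE", preprint, cited in [11, 12].

[11] C. Améndola, J. I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite", arXiv:2608.28558.

[12] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities", arXiv:2608.30334.

[13] M. Benaïm, "Dynamics of stochastic approximation algorithms", *Séminaire de Probabilités XXXIII*, Springer, 1999.

[14] P. D. Seymour, T. Zaslavsky, "Averaging sets: a generalization of mean values and spherical designs", *Adv. Math.* 52, 1984.

[15] J. Milnor, *Lectures on the h-Cobordism Theorem*, Princeton University Press, 1965.

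[16] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[17] N. Weinberger, O. Shayevitz, "Self-predicting Boolean functions", arXiv:1801.04103.

[18] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS, 1965.
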